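# Computing the odd circuit bound for edge coloring is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemhauser and Park strengthened the fractional edge coloring program by requiring that every odd circuit meet matchings of total weight at least three. We prove that it is EXPTIME-complete to decide whether the optimal value of this linear program is at most a given rational number, even for 3-regular graphs of girth five. Thus, with no complexity assumption, the relaxation cannot be solved exactly in polynomial time. The thresholds in the proof are exponentially close to three. We also construct snarks that need exponentially many odd circuit constraints merely to raise the value above three. For the corresponding relaxation of node coloring, even deciding whether the value is at most four is EXPTIME-complete, and its deterministic time complexity on $n$-node graphs is $2^{\Theta(n)}$.

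*edge coloring, row and column generation, computational complexity*

## 1. Introduction

The *chromatic index* $\chi(G)$ of a simple graph $G=(V,E)$ is the least number of matchings whose union is $E$. Allowing fractional weights on the matchings gives a linear program that has exponentially many columns but is solvable in polynomial time. Nemhauser and Park [13] tightened it by requiring that the matchings that meet an odd circuit have total weight at least 3. We call the resulting optimal value the *odd circuit bound* and, as they do, denote it by $\chi_{\rm ALP}(G)$. They proved the following.

**Theorem 1.** *A 3-regular graph has $\chi_{\rm ALP}(G)=3$ if and only if $\chi(G)=3$.*

Nemhauser and Park offered their program as a test of whether one can solve a relaxation in which both the rows and the columns are exponentially numerous. Adding cuts to a column generation model has since become a standard technique, see Barnhart et al. [1]. For node coloring, the covering model was developed by Mehrotra and Trick [12], and cuts for it by Hansen, Labbé and Schindl [9].

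By Theorem 1 and a theorem of Holyer [10], computing $\chi_{\rm ALP}$ is NP-hard. We know of no stronger lower bound. NP-hardness is consistent with two natural expectations: that a relaxation is no harder than its integer program, and that routines for separation and pricing suffice to solve it efficiently.

In this paper we show that comparing $\chi_{\rm ALP}(G)$ with a rational number given in binary is complete for EXPTIME, the class of problems decidable in time $2^{\mathrm{poly}}$, even when $G$ is 3-regular. Hence there is no polynomial algorithm, whether or not P = NP. Unless NP = EXPTIME, the relaxation is strictly harder than edge coloring itself. Separation and pricing for explicitly listed solutions are NP search problems, so oracles for both do not yield a polynomial algorithm unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{EXPTIME}$.

Relaxations with polynomially many variables can also be hard; the comb relaxation of the traveling salesman problem is a recent example [6]. There, however, the ellipsoid method [8] solves the problem with an NP oracle. The closest earlier results concern games. Feigenbaum, Koller and Shor [5] proved EXPTIME-completeness for matrix games whose payoffs are computed by an arbitrary Boolean circuit, see also [7]. Zhang and Sandholm [16] proved exponential lower bounds for a row and column generation algorithm on certain stochastic games. In our problem the matrix cannot be programmed directly: the only datum is an unweighted graph, and all of its matchings and odd circuits are present.

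Section 2 states the main theorem. In Section 3 we derive a hard packing problem from a theorem of Feige and Kilian [4]. Section 4 builds the components of the reduction from the inverter of Holyer [10]. In Section 5 we complete the proof and give the lower bound on the number of cuts. Section 6 treats node coloring, where hardness holds for the fixed threshold 4.

## 2. The odd circuit relaxation

With a variable $x_M$ for each matching $M$, the program is

$$\text{(ALP)}\qquad \chi_{\rm ALP}(G)=\min\sum_M x_M$$

subject to $x\ge 0$ and

$$\sum_{M\ni e}x_M\ge 1\quad\text{for all } e\in E,\tag{1}$$

$$\sum_{M\cap C\ne\emptyset}x_M\ge 3\quad\text{for all odd circuits } C.\tag{2}$$

Keeping only the maximal matchings, as in [13], does not change the value. Restricting matchings to a subgraph $H$ shows that $\chi_{\rm ALP}(H)\le\chi_{\rm ALP}(G)$. We say that $M$ *avoids* a circuit if it contains none of its edges, and *misses* a node if it contains no edge at that node.

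**Proposition 1.** *Let $x$ be feasible with value $3+t$. The matchings that avoid a given odd circuit have total weight at most $t$. So do the matchings that miss a given node of degree 3.*

**Proof.** In both cases the remaining matchings have weight at least 3, by (2) and (1) respectively. □

A *snark* will mean a connected 3-regular graph with girth at least 5 and chromatic index 4. As in [13], no condition on cyclic connectivity is imposed. Completeness refers to polynomial-time many-one reductions.

**Theorem 2.** *Given a snark $G$ and a rational number $r$ in binary, it is EXPTIME-complete to decide whether $\chi_{\rm ALP}(G)\le r$. There is a constant $c>0$ such that no deterministic algorithm computes $\chi_{\rm ALP}$ on $n$-node snarks in time $O(2^{n^c})$.*

Membership in EXPTIME is immediate, since for a 3-regular graph (ALP) can be written out and solved in time $2^{O(n)}$.

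For hardness we read Proposition 1 as saying that each odd circuit is a resource of capacity $t$. We construct a graph in which a typical matching encodes a satisfying assignment of a formula and avoids three long odd circuits, each of which spells out part of the assignment. Minimizing $t$ is then a packing problem over assignments. The other matchings use resources that are comparatively few in number, so they cause only a small error.

## 3. A hard packing problem

A *succinct system* consists of an $N\times N$ matrix $A$ and an $N$-vector $b$, where $N=2^d\ge2$ and all entries are integers in $[-N,N]$. It is given by a Boolean circuit that computes $a_{ij}$ and $b_i$ from the indices $0\le i,j<N$. Its *size* is the number of inputs and gates of that Boolean circuit. Its *violation* is

$$\eta=\min_{z\in[0,1]^N}\ \max_i\ (Az-b)_i .$$

We use two known results.

- Chandra, Kozen and Stockmeyer [2] proved that every language decidable in time $2^{O(m)}$, where $m$ is the input length, is accepted by an alternating Turing machine in space $O(m)$.
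- Feige and Kilian [4] proved that every $L\in\mathrm{EXPTIME}$ has a *refereed game*. A polynomial-time referee with private coins exchanges private messages with two players and then names a winner. If the input is in $L$, the first player has a randomized strategy that wins with probability at least $2/3$ against every opponent. Otherwise the second player has such a strategy.

**Proposition 2.** (a) *For each $L\in\mathrm{EXPTIME}$ there is a polynomial-time map from strings $\xi$ to succinct systems such that $\eta\le0$ if $\xi\in L$, and $\eta>1$ otherwise.*

(b) *If $L$ is decidable in time $2^{O(|\xi|)}$, there is a polynomial-time map to succinct systems of size $O(|\xi|)$ such that $\eta\le0$ if and only if $\xi\in L$.*

**Proof.** (a) We write the game in the sequence form of Koller, Megiddo and von Stengel [11] and check that it tolerates small errors. After padding, the referee uses $T$ coins and $T$ rounds, with $T$ polynomial in $|\xi|$. In each round it sends one bit to each player and receives one bit from each.

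A *history* is a sequence of at most $T$ question–answer pairs, and is *complete* if it has $T$ pairs. Let $r\in\{0,1\}^T$ and let $h,g$ be complete histories of the first and second player. Put $\rho(r,h,g)=1$ if the referee, given coins $r$ and the answers in $h$ and $g$, asks the questions in $h$ and $g$ and names the second player. Otherwise put $\rho(r,h,g)=0$. Consider variables in $[0,1]$ subject to

$$
\begin{aligned}
&y_\emptyset\ge1,\qquad 3w_\emptyset\le1,\\
&y_h\le y_{hq0}+y_{hq1},\qquad w_{g0\alpha}+w_{g1\beta}\le w_g &&(h,g\text{ incomplete};\ q,\alpha,\beta\in\{0,1\}),\\
&y_h\le u_{h,r},\qquad \sum_{r,h}\rho(r,h,g)\,u_{h,r}\le 2^Tw_g &&(h,g\text{ complete}).
\end{aligned}\tag{3}
$$

Fix a strategy of the first player, and let $y^*_h$ be the product of the probabilities of his answers in $h$. Let $w^*_g$ be the largest probability, over strategies of the second player, that she wins and her history begins with $g$. Then

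$$w^*_g=2^{-T}\sum_{r,h}\rho(r,h,g)\,y^*_h\qquad\text{or}\qquad w^*_g=\max_{\alpha,\beta}\,(w^*_{g0\alpha}+w^*_{g1\beta}),$$

according as $g$ is complete or not. If $\xi\in L$, the winning strategy therefore solves (3) with $u_{h,r}=y^*_h$.

Conversely, suppose that some point violates each inequality of (3) by at most $\varepsilon=2^{-8T}$. After history $h$ and question $q$, let the first player answer 0 or 1 with probabilities proportional to $y_{hq0}$ and $y_{hq1}$, and arbitrarily if both vanish. By induction, $y^*_h\le y_h+(\tau+1)\varepsilon$ when $h$ has $\tau$ pairs. Hence $w_g^*\le w_g+(4^T(T+2)+1)\varepsilon$ for complete $g$. Each step toward the empty history at most doubles this error and adds $\varepsilon$. Thus

$$w^*_\emptyset\le \tfrac13+8^T(T+3)\varepsilon<\tfrac23,$$

and $\xi\in L$.

Now multiply (3) by $1/\varepsilon$ and pad with zero rows and columns, so that $N=2^{O(T)}$ bounds all entries. Each entry is computable from its indices in polynomial time, which gives the required Boolean circuit.

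(b) This is a succinct version of the P-hardness of linear programming [3]. Take a one-tape alternating machine that accepts the complement of $L$ in linear space, and in which each nonhalting configuration $c$ has two successors $c',c''$. Impose

- $z_c\ge1$ if $c$ is accepting;
- $z_c\ge z_{c'}$ and $z_c\ge z_{c''}$ if $c$ is existential;
- $z_c\ge z_{c'}+z_{c''}-1$ if $c$ is universal.

By induction these inequalities force $z_c=1$ whenever the machine accepts from $c$, and the incidence vector of those configurations satisfies them. So after we add $z_{c_0}\le0$ for the initial configuration, the system is feasible exactly when $\xi\in L$.

Encode configurations cell by cell, with the state written in the scanned cell. A Boolean circuit of linear size recognizes configurations and computes their types and successors. Indices that encode nothing receive zero rows and columns. □

A *labeled formula* $\Phi$ is a formula in conjunctive normal form together with three disjoint lists of $\ell\ge1$ variables. The values that an assignment gives to the $j$-th list form its *$j$-th label*. A *packing* puts nonnegative weights on the satisfying assignments so that, for each $j$ and each $a\in\{0,1\}^\ell$, those with $j$-th label $a$ have total weight at most 1. Let $\nu(\Phi)$ be the largest total weight of a packing.

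This is a fractional three-dimensional matching problem. Průša and Werner [14] showed that the explicit version is as hard as general linear programming. We need a succinct reduction with an error bound.

**Proposition 3.** *From a succinct system of size $s$ one can construct in polynomial time a satisfiable labeled formula $\Phi$ of size $O(s)$, with at most three literals per clause, such that for $W=2N^3$:*

(a) *$\nu(\Phi)\le W$, with equality if $\eta\le0$;*

(b) *$\eta\le 6N^2\,(W-\nu(\Phi))$.*

**Proof.** Let $u$ range over the integers modulo $2N^2$, and write $u=2Ni+\kappa$ with $0\le i<N$ and $0\le\kappa<2N$. For $0\le j<N$ and $\sigma\in\{0,1\}$, call $(u,j,\sigma)$ *charged to row $i$* if $\kappa<N+\sigma a_{ij}$. The *admissible triples* of $(u,j,\sigma)$ are

$$\big((u,j),\ (u+\sigma,j),\ c\big),$$

where $c$ is any $(0,i,k)$ with $0\le k<N^2+b_i$ in the charged case, and $c=(1,u,j)$ otherwise.

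Encode the three entries by strings of a common length $\ell=O(d)$. A Boolean circuit of size $O(s)$ tests admissibility. Introducing a variable for each gate gives a formula $\Phi$ whose satisfying assignments correspond to the admissible triples.

(a) There are $W$ possible first labels, so $\nu\le W$. Suppose $Az\le b$ with $z\in[0,1]^N$. Give $(u,j,1)$ weight $z_j$ and $(u,j,0)$ weight $1-z_j$, and spread each weight evenly over its admissible triples. Every first and second label then has load 1, and every third label $(1,u,j)$ has load at most 1. The weight charged to row $i$ is

$$\sum_j\big(z_j(N+a_{ij})+(1-z_j)N\big)=N^2+(Az)_i.\tag{4}$$

It is shared equally by $N^2+b_i$ labels, so we have a packing of weight $W$.

(b) Take a packing of weight $W-\delta$, and let $m(u,j,\sigma)$ be the weight of the triples of $(u,j,\sigma)$. The slacks

$$d_1(u,j)=1-m(u,j,0)-m(u,j,1),\qquad d_2(u,j)=1-m(u,j,0)-m(u-1,j,1)$$

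are nonnegative, and each family sums to $\delta$. Moreover $m(u,j,1)-m(u-1,j,1)=d_2(u,j)-d_1(u,j)$.

Put $z_j=m(0,j,1)$. Then $|m(u,j,1)-z_j|\le\delta$ and $m(u,j,0)\ge1-z_j-2\delta$ for all $u$. Each row involves $2N^2$ pairs $(u,j)$, so by (4) the weight charged to row $i$ is at least $N^2+(Az)_i-6N^2\delta$. This weight is at most $N^2+b_i$, and hence $\eta\le6N^2\delta$. □

## 4. Switches and wires

In this section and the next, a *coloring* is a proper edge coloring with colors 1, 2, 3. Our components have *terminals*, which are edges with one free end. To *join* two terminals is to merge them into one edge.

Holyer's *inverter* has seven nodes and consists of the three paths

$$p\,m\,q,\qquad p\,a\,a'\,q,\qquad p\,b'\,b\,q,$$

with a terminal at each of $m,a,b,a',b'$. The terminal at $m$ is the *tap*, those at $a,b$ form the *left pair*, and those at $a',b'$ form the *right pair*. The automorphism $a\leftrightarrow b'$, $b\leftrightarrow a'$ exchanges the pairs. A pair is *equal* or *unequal* according to its two colors. Part (a) below is the property used in [10]. We also need to know the two-colored paths.

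**Proposition 4.** (a) *A coloring of the terminals extends to the inverter if and only if one pair is equal and the other three terminals have distinct colors.*

(b) *Suppose the right pair is equal, with color $\gamma$, and $\mu$ is not the color of the tap. The path from the tap that uses no edge of color $\mu$ leaves by the left terminal whose color is not $\mu$. If it leaves at $a$, it is $mpa$ when $\gamma\ne\mu$ and $mpb'bqa'a$ when $\gamma=\mu$. If it leaves at $b$, it is $mqb$ when $\gamma\neq\mu$ and $mqa'apb'b$ when $\gamma=\mu$.*

**Proof.** Permute the colors so that the tap, $pm$ and $mq$ have colors 1, 2 and 3. Then $pa,pb'$ have colors 1, 3 in some order, and $a'q,bq$ have colors 1, 2 in some order. Exactly six colorings remain.

| $pa$ | $aa'$ | $a'q$ | $pb'$ | $b'b$ | $bq$ | terminals at $a,b$ | terminals at $a',b'$ |
|---|---|---|---|---|---|---|---|
| 1 | 3 | 2 | 3 | 2 | 1 | 2, 3 | 1, 1 |
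| 1 | 3 | 1 | 3 | 1 | 2 | 2, 3 | 2, 2 |
| 3 | 1 | 2 | 1 | 2 | 1 | 2, 3 | 3, 3 |
| 3 | 2 | 1 | 1 | 3 | 2 | 1, 1 | 3, 2 |
| 3 | 1 | 2 | 1 | 3 | 1 | 2, 2 | 3, 2 |
| 1 | 2 | 1 | 3 | 1 | 2 | 3, 3 | 3, 2 |

This proves (a). For (b), follow the path in the first three rows with $\mu=3$ and with $\mu=2$. □

A Boolean variable $v$ is represented by a *ring* of inverters $Y_0,\dots,Y_{4k-1}$. The right pair of $Y_i$ is joined to the left pair of $Y_{i+1}$, cyclically, and these two edges form *link $i$*. By Proposition 4(a), the links in any coloring are alternately equal and unequal, and every such coloring of the links extends to the ring. The taps on the two sides of an unequal link both have the color absent from that link. We call $v$ *true* if the odd links are unequal, and *false* otherwise.

The ring contains $k$ *switches*. Switch $j$ consists of links $4j,\dots,4j+3$ and the inverters $Y_{4j+1},Y_{4j+2},Y_{4j+3}$. The taps of these three inverters are its *true terminal*, *center* and *false terminal*, respectively. The terminal named by the value of $v$ is *selected*. The taps of the inverters $Y_{4j}$ are never used.

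**Proposition 5.** (a) *In a coloring of a ring, the center and the selected terminal of a switch have the same color $\alpha$. For $\mu\ne\alpha$ they are connected by a path without color $\mu$. It is one of eight paths that depend only on the switch and the value of $v$.*

(b) *Fix a value of $v$, and color the terminals of all switches so that each center agrees with its selected terminal. There is a random extension to the ring, with this value of $v$, such that for each $\mu$ the paths in the switches with $\alpha\ne\mu$ are independent and uniform over the eight possibilities.*

**Proof.** (a) The two inverters concerned share an unequal link. By Proposition 4(b), the paths from both taps reach the edge of this link that does not have color $\mu$. There are two possibilities for that edge, and a short and a long path in each inverter.

(b) Treat the switches independently. One unequal link of a switch determines the color of the center and the selected terminal, and the other determines that of the third terminal. Color each with the two colors required, in random order. Give each of the two equal links a random color other than $\alpha$, independently. For $\mu\ne\alpha$, each equal link has color $\mu$ with probability $1/2$. The three choices in (a) are therefore independent and uniform. □

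Let $\Phi$ be a satisfiable labeled formula and let $\lambda\ge1$ be an integer. Add to $\Phi$ a clause containing every literal. It is always true, and serves only to make our graph connected. The *core* has a ring for each variable and the parts listed below. Every use of a switch takes a new one, and each ring has as many switches as are used.

1. *Clauses.* For each literal of a clause take a switch of its variable. Its *exit* is the terminal that is selected when the literal is false. Join each exit to the center of the next switch, and attach the first center and the last exit to a new node of degree 2.

2. *Readers.* A reader for $v$ consists of two switches of $v$, with their true terminals joined and their false terminals joined.

3. *Wires.* A wire of type $j$ is a series of readers joined center to center. It has one reader for each variable in the $j$-th list, followed by one for each of $\lambda$ *private* variables, which are new and occur nowhere else. Its two outer centers are its *ends*. The core has three wires of each type $j=1,2,3$.

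Delete all free terminals other than the ends of the wires. Any coloring extends uniquely to the deleted terminals, so Proposition 5 still applies.

For each value of its variable, a reader has $8\cdot8=64$ paths between its centers that are composed of paths from Proposition 5. The two values use different edges between the switches. Concatenate such paths along a wire, with the listed variables set to $a\in\{0,1\}^\ell$ and the private variables arbitrary. We obtain

$$K=64^{\ell}\,128^{\lambda}$$

paths, called the *routes for $a$*. No route belongs to two labels. A route passes through an even number of inverters and has 3 or 7 nodes in each. Hence its number of edges, ends included, is odd.

**Proposition 6.** (a) *Every coloring of the core defines an assignment that satisfies $\Phi$. Both ends of a wire of type $j$ have the same color. For each other color $\mu$, some route for the $j$-th label has no edge of color $\mu$.*

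(b) *Given a satisfying assignment and a color for each wire, there is a random coloring of the core with these data in which each route described in* (a) *is uniform over the $K$ possibilities.*

**Proof.** (a) If all literals of a clause were false, the two edges at its new node would have the same color. The rest follows from Proposition 5(a).

(b) In each clause choose a true literal. Along the chain of centers and exits, use color 1 up to its center and color 2 from its exit on. Choose the private variables independently and uniformly. Give all terminals of the switches in a wire the color of that wire, and give each deleted terminal of a switch the color of its center. Every center now agrees with its selected terminal, and we apply Proposition 5(b) to the rings independently. □

## 5. The reduction for 3-regular graphs

A *frame* is the Petersen graph with one node deleted. It has a hexagon $h_0\cdots h_5$, three further nodes $s_0,s_1,s_2$, and six edges $h_is_i$. Subscripts of $h$ are read modulo 6 and those of $s$ modulo 3.

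A matching that covers the hexagon covers either none or two of the $s$-nodes. In the latter case their partners have opposite parity and are not antipodal, so the matching is one of

$$Q_i=\{h_is_i,\ h_{i+1}s_{i+1},\ h_{i+2}h_{i+3},\ h_{i+4}h_{i+5}\},\qquad i=0,\dots,5 .$$

These six matchings cover every edge of the frame twice. The complement of $Q_i$ consists of the pentagon $C_i=h_{i-1}h_ih_{i+1}h_{i+2}s_{i+2}$ and the path $s_ih_{i+3}h_{i+4}s_{i+1}$. Call the three edges $h_is_i$ with $i$ even *special*. Each $Q_i$ contains exactly one special edge, and so does each $C_i$.

Take three frames. In the $j$-th, replace the special edges by the three wires of type $j$. Together with the rest of the core this gives a connected graph $H$ with degrees 2 and 3. Let $G=G(\Phi,\lambda)$ consist of two copies of $H$, with an edge, called a *rung*, between the two copies of each node of degree 2.

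The graph $G$ is 3-regular, and we check that its girth is 5. An inverter has girth 5, and the only circuits of $H$ that meet no inverter are the hexagons. Every other circuit of $H$ uses a link, so it makes at least two passages through inverters. A passage has at least two nodes, and at least three unless it leads from one pair to the other. Since a ring has at least four inverters, such a circuit has at least five nodes. Finally, no two nodes of degree 2 in $H$ are adjacent, so a circuit that uses rungs has length at least 6.

Write $\nu=\nu(\Phi)$, and note that $\nu\ge1$.

**Proposition 7.** *There is a random family of six perfect matchings of $G$, covering every edge exactly twice, such that for each odd circuit $C$ the expected number of members that avoid $C$ is at most $1/(K\nu)$. Consequently*

$$\chi_{\rm ALP}(G)\le3+\frac{3}{6K\nu-1}.$$

**Proof.** Draw a satisfying assignment with probability proportional to its weight in an optimal packing. Each value of each label then has probability at most $1/\nu$. Give the three wires in each frame the colors 1, 2, 3, and color the core by Proposition 6(b).

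For each color $\mu$ form two matchings of $H$. Both contain the core edges of color $\mu$. In a frame whose wire of color $\mu$ replaces $h_is_i$, complete the first according to $Q_i$ and the second according to $Q_{i-1}$. In every frame the six matchings run through $Q_0,\dots,Q_5$. They cover each edge of $H$ twice, and each covers all nodes of degree 3.

Let $M$ be one of them. Then $H-M$ has maximum degree 2, and its circuits within the core are two-colored and hence even. The components that meet a frame are the pentagon and the path described above, with special edges replaced by routes. So the only odd circuits avoided by $M$ are the three pentagons with their routes.

Such a circuit determines the frame and the index $i$, and thus the one member of the family that can avoid it. It also determines a route, and with it a label. The label is drawn with probability at most $1/\nu$, and the route then occurs with probability $1/K$.

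Now use each $M$ in both copies of $H$ and add the rungs at the nodes it misses. A node of degree 2 is missed by two of the six matchings, so each rung is covered twice. A path component of $H-M$ closes up with its copy and two rungs to form an even circuit. Hence every avoided odd circuit lies in one copy of $H$, which proves the first assertion.

Give each member weight $1/2$ and take expectations. The resulting vector has value 3, satisfies (1), and puts weight at least $3-1/(2K\nu)$ on the matchings that meet any given odd circuit. Multiplying it by $6K\nu/(6K\nu-1)$ makes it feasible. □

Let $B$ be the number of nodes of $H$ plus the number of circuits in the core. The ring of a private variable has constant size, and the edges that attach it to the rest of the core are bridges of the core. What remains has $O(|\Phi|)$ edges. Therefore

$$B\le 2^{O(|\Phi|)}(\lambda+1),\tag{5}$$

whereas $K$ grows exponentially with $\lambda$.

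**Proposition 8.** *The graph $G$ is a snark, and*

$$\chi_{\rm ALP}(G)\ge3+\frac{3}{6K\nu+3B+2}.$$

**Proof.** It suffices to prove the bound for $H$. Take a feasible solution for $H$ of value $3+t$. Call a matching *defective* if it misses a node of degree 3 or avoids an odd circuit of the core. By Proposition 1, the defective matchings have total weight $\beta\le Bt$.

Let $M$ be a matching that is not defective. The core edges outside $M$ form paths and even circuits, so there is a coloring of the core in which the edges of $M$ are exactly those of color 3. Fix one such coloring. By Proposition 6(a) it defines a satisfying assignment, and $M$ contains both or neither of the ends of each wire. Thus $M$ induces in each frame a matching that covers the hexagon.

Fix a frame, and let $\zeta$ be the weight of the nondefective matchings that cover none of its $s$-nodes. Summing (1) over the six edges at these nodes gives

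$$6\le2(3+t-\beta-\zeta)+3\beta ,$$

so $\zeta\le t+\beta/2$. Discard these matchings for all three frames, together with the defective ones. The weight discarded is at most $3t+5\beta/2\le(3B+3)t$.

Each remaining matching induces some $Q_i$ in frame $j$. If its $j$-th label is $a$, then by Proposition 6(a) it avoids an odd circuit made from $C_i$ and a route for $a$. For given $j$ and $a$ there are $6K$ such circuits. By Proposition 1, the remaining matchings with $j$-th label $a$ have weight at most $6Kt$. By the definition of $\nu$, their total weight over all labels is at most $6K\nu t$. Hence

$$3+t\le(6K\nu+3B+3)\,t,$$

which is the stated bound. In particular $\chi(G)>3$, so $\chi(G)=4$ by Vizing's theorem [15]. □

**Proof of Theorem 2.** Let $L\in\mathrm{EXPTIME}$. Given $\xi$, obtain $\Phi$, $N$ and $W$ from Propositions 2(a) and 3. By (5) we can choose $\lambda=O(|\Phi|+\log N)$ so that $K\ge N^2(3B+3)$. Output

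$$G(\Phi,\lambda)\qquad\text{and}\qquad r=3+\frac3{6KW-1}.$$

Both can be computed in polynomial time.

If $\xi\in L$, then $\nu=W$, and Proposition 7 gives $\chi_{\rm ALP}(G)\le r$. If $\xi\notin L$, then $\nu<W-1/(6N^2)$, so

$$6K\nu+3B+2<6KW-K/N^2+3B+2\le6KW-1 .$$

Proposition 8 now gives $\chi_{\rm ALP}(G)>r$.

For the last assertion, use the time hierarchy theorem to choose $L$ not decidable in time $O(2^{|\xi|})$. For some constant $k$ and all long $\xi$, the graph has at most $|\xi|^k$ nodes. We may then take $c=1/(2k)$. □

To determine the chromatic index one can stop as soon as the bound exceeds 3. Nemhauser and Park observed that their snarks required many cuts even for this. The next theorem shows that no rule for choosing odd circuits avoids the difficulty.

**Theorem 3.** *There are snarks with arbitrarily many nodes $n$ for which any set of constraints* (2) *that, together with* (1) *and $x\ge0$, gives an optimal value above 3 has $2^{\Omega(n)}$ members.*

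**Proof.** Fix $\Phi$ and let $\lambda$ grow, so that $G(\Phi,\lambda)$ has $n=\Theta(\lambda)$ nodes. Consider fewer than $128^\lambda$ odd circuits. Since $128^\lambda\le K\nu$, some outcome of the family in Proposition 7 has no member that avoids any of them. Weight $1/2$ on each of its six matchings satisfies (1) and the chosen constraints, and has value 3. □

## 6. Node coloring

The threshold in Theorem 2 is exponentially close to 3. For 3-regular graphs, Theorem 1 shows that the bound rounded up to an integer is no harder than the chromatic index. For node coloring, rounding does not help.

Let $\psi(G)$ be the least total weight that can be put on the stable sets of $G$ so that each node is covered with weight at least 1 and each odd circuit is met with weight at least 3. The argument of Nemhauser and Park shows that $\psi(G)\le3$ if and only if $G$ is 3-colorable: a stable set of positive weight must then meet every odd circuit, so deleting it leaves a bipartite graph. Deciding whether $\psi(G)\le3$ is therefore NP-complete. One more color changes the complexity.

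**Theorem 4.** *For each fixed integer $k\ge4$, it is EXPTIME-complete to decide whether $\psi(G)\le k$. On $n$-node graphs the problem is solvable in time $2^{O(n)}$, and for some $c>0$ no deterministic algorithm solves it in time $O(2^{cn})$.*

**Proof.** Replacing the odd circuits by all node sets that induce nonbipartite subgraphs gives an equivalent program of size $2^{O(n)}$. This proves the upper bound. Adding a node adjacent to all others raises $\psi$ by exactly 1, since every odd circuit through the new node contains two adjacent old nodes. So we may assume $k=4$.

Let $\Omega=[0,4)$. All subsets of $\Omega$ below are finite unions of half-open intervals, and $|S|$ denotes length. A *layout* gives each node a subset of length at least 1, so that adjacent nodes have disjoint sets and the union along each odd circuit has length at least 3. Each point of $\Omega$ then determines a stable set. Conversely, weighted stable sets can be laid out as consecutive intervals. Hence $\psi(G)\le4$ if and only if $G$ has a layout. We proceed in four steps.

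*1. Equal sets.* A *scheme* is a graph whose nodes carry names, possibly repeated. A *solution* is a layout in which all sets have length 1 and nodes with the same name have the same set. We convert a scheme into a graph of linear size that has a layout exactly when the scheme has a solution.

Call the two nonadjacent nodes of $K_5-e$ its *poles*. A *connector* is a series of three copies of $K_5-e$ glued at poles. Add a new node for each name, and attach it by a separate connector to each node with that name. In a layout, the sets on a $K_4$ partition $\Omega$ into sets of length 1. So all poles of a connector have the same set, and a layout yields a solution.

Conversely, take a solution, and consider a connector whose poles receive $S$. Divide $\Omega\setminus S$ into 27 equal parts indexed by $\{1,2,3\}^3$. Give the $j$-th inner node of the $i$-th copy the parts whose $i$-th coordinate is $j$. An odd circuit within one copy contains three mutually adjacent nodes. Any other circuit that uses an edge of the connector crosses all of it, and so covers length at least $1+19/9>3$. Thus we have a layout.

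From now on we describe a scheme, and identify names with their sets.

*2. Empty intersections.* We can require $S_1\cap S_2\cap S_3\cap S_4=\emptyset$ for any four names, not necessarily distinct. Add a component consisting of a $K_4$ with new names $U_1,\dots,U_4$ and, at each $U_i$, a pendant node named $S_i$. Its only odd circuits are triangles.

The $U_i$ partition $\Omega$, so the intersection must be empty. Conversely, suppose it is empty. The complements $\Omega\setminus S_i$ then have length 3 each and cover $\Omega$, so any $j$ of them cover length at least $j$. By the supply–demand form of Hall's theorem, they contain disjoint sets $U_i$ of length 1.

*3. Variables and prescribed lengths.* Introduce pairwise disjoint names $P,Q,R,D$, which therefore partition $\Omega$. For $X\in\{P,D\}$, a *variable of type $X$* is a pair of names $v,\bar v$. We require them to be disjoint from each other and from the two sets among $P,Q,R,D$ other than $X$ and $Q$. They then partition $X\cup Q$.

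We regard $v$ as true at the points of $v\cap X$ and at those of $\bar v\cap Q$. The condition $|v|=1$ says precisely that $v$ is true on the same length in $X$ as in $Q$. By step 2, we can require a clause with at most three literals to hold throughout $X$, or to hold throughout $Q$.

Take variables $y_0,\dots,y_m,u_1,\dots,u_m$ of type $X$, and read truth values as 0 and 1. Impose

$$y_0=1,\quad y_{i-1}=y_i+u_i\quad\text{on }X,\qquad\qquad y_i=u_i\quad\text{on }Q .$$

These conditions amount to $O(m)$ clauses, and they force $|y_i\cap X|=2^{-i}$. They can be met by halving $X$ repeatedly, and making $y_i$ and $u_i$ true on a common subset of $Q$ of length $2^{-i}$.

*4. The packing.* Let $L$ be decidable in time $2^{O(|\xi|)}$. Propositions 2(b) and 3 give a formula $\Phi$ of size $O(|\xi|)$ and a power of two $W=2^{O(|\xi|)}$ such that $\xi\in L$ if and only if $\nu(\Phi)\ge W$.

Represent the variables of $\Phi$ with type $P$, and impose its clauses on $P$. By step 3, using new variables, obtain a name $z$ of type $P$ and a name $T$ of type $D$ such that

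$$Z=z\cap P\ \text{ has length }\tfrac12,\qquad |T\cap D|=\frac1{2W}.$$

Introduce names $A_1,\dots,A_4$, and require $A_i\cap D=A_i\cap z\cap P=\emptyset$.

For each of the three lists $v_1,\dots,v_\ell$, add a component with nodes $r_0,\dots,r_{\ell+1}$, all named $R$, and the following paths:

- for $1\le i\le\ell$, two paths of length 2 from $r_{i-1}$ to $r_i$, with middle nodes named $v_i$ and $\bar v_i$;
- a path of length 2 from $r_\ell$ to $r_{\ell+1}$, with middle node named $T$;
- a path of length 5 from $r_{\ell+1}$ to $r_0$, with inner nodes named $A_1,\dots,A_4$.

Cyclically consecutive sets among $R,A_1,\dots,A_4$ are disjoint, so no point lies in more than two of them. Their union thus has length at least $5/2$, and must be all of $\Omega\setminus(D\cup Z)$. Such sets do exist. Divide $\Omega\setminus(D\cup Z)$ into five parts of length $1/2$, with parts 1 and 2 forming $R$, and give $A_1,\dots,A_4$ the pairs of parts 34, 51, 23, 45.

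The component has one odd circuit for each $a\in\{0,1\}^\ell$, namely the one through the literals that are false under $a$, and it has no others. Let $Z_a$ be the set of points of $Z$ at which the list has value $a$. The union along this circuit consists of $\Omega\setminus(D\cup Z)$, $T\cap D$ and $Z\setminus Z_a$. Its length is

$$3+\frac1{2W}-|Z_a| .$$

The odd circuit conditions therefore say exactly that $|Z_a|\le1/(2W)$ for every list and every $a$.

In a solution, weight each assignment by $2W$ times the length of the part of $Z$ on which it occurs. This is a packing of weight $W$. Conversely, a packing of weight $W$ can be laid out on $Z$. Put any satisfying assignment on $P\setminus Z$, and repeat on $Q$ the assignments used on $P$. With the choices above for the other names, this is a solution.

We have constructed in polynomial time a graph with $O(|\xi|)$ nodes that has $\psi\le4$ if and only if $\xi\in L$. By padding, $L$ may be taken to be EXPTIME-complete. By the time hierarchy theorem, it may also be taken not to be decidable in time $O(2^{|\xi|})$. These two choices give the two lower bounds. □

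For node coloring, then, writing out the whole linear program is optimal in the worst case up to the constant in the exponent. For edge coloring, we do not know whether the exponent $n^c$ in Theorem 2 can be made linear, or whether the rounded bound becomes EXPTIME-hard at maximum degree 4.
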